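# How deep can a net be reversed: A sharp limit for the shadow distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Liang and Ma attach a generative model, the *shadow distribution*, to a RELU net with random weights: run the net backwards and apply dropout at every layer. For up to three layers, they give conditions under which the feedforward net recovers the top layer. We ask how many layers any inference method could handle.

Suppose that the input layer has sparsity $N$, every layer has sparsity at least $N^a$, and the input is seen with Gaussian noise of relative size $N^{-b}$. We show that the critical depth is
$$\ell^*=\frac{(1-a)(1-a+4b)}{4\kappa}\,\log^2N .$$
When dropout keeps a fraction $\rho\le 1/2$ of the nodes, $\kappa=H(\rho)/\rho+\pi^2/12-1/2$, where $H$ is the binary entropy.

(i) Beyond depth $(1+o(1))\ell^*$, for every choice of layer widths, the observation is asymptotically independent of the top layer, even given all the weights.

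(ii) At depth $(1-o(1))\ell^*$, there is an architecture whose top layer can be recovered with polynomially small error, by an exponential-time decoder.

## 1 Introduction

Arora, Liang and Ma (2015) ask two things of a generative counterpart of a deep net. **Property (a)** is a conditional law for the input given the top layer. **Property (b)** is a proof that the feedforward net infers the top layer from that input. Their shadow distribution has Property (a) at every depth. They give guarantees for Property (b) up to depth three, and expect it to hold at every constant depth. Their guarantees need the sparsity to grow by a large factor from each layer to the one below, and they suggest an information-theoretic reason for such growth.

To see how far this theory can be extended, we drop all restrictions on inference and consider **Property (b′)**: some function of the input and the weights recovers the top layer. The function may be a larger net with separately trained weights, an iterative method, or exact Bayesian inference. A depth at which (b′) fails bounds every strengthening of (b) that tolerates the same observation noise.

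Some noise is needed for the question to be meaningful, because an input known to infinite precision distinguishes two labels through exponentially many layers (Section 2.1). We allow anything from constant to inverse polynomial relative noise. Throughout this range the critical depth has order $\log^2N$, and we determine its leading constant.

Nets whose sparsity grows by a constant factor per layer have only $O(\log N)$ layers, so such growth is not information-theoretically necessary. The growth that is necessary is stretched exponential. At constant noise, our formula says that $\ell$ layers need a ratio
$$\exp\big((2+o(1))\sqrt{\kappa\ell}\,\big)$$
between the sparsity of the input and that of the sparsest layer, and that this ratio suffices.

### 1.1 Related Work and Notation

The closest work is that of Matzberger and Prochno (2026), who study optimal recovery from the noisy output of a known random RELU net *without* dropout. In their wide nets, depth amplifies noise only linearly. Also without dropout, Hand and Voroninski (2017) proved that inversion has a benign landscape for expanding nets. Cocola (2022) showed that widths $k\cdot\mathrm{poly}(\ell)$, up to logarithms, suffice to recover a $k$-dimensional code efficiently. Our lower bound shows that dropout reduces this polynomial depth to a squared logarithm.

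Gabrié et al. (2018) and Chen and Xia (2021) give formulas for the information in stochastic multilayer models. There the depth is fixed, the widths are proportional, and the error is $o(N)$ nats, which cannot decide whether a label survives. Li and Nguyen (2019) analyze the weight-tied decoder for random autoencoders. Schoenholz et al. (2017) find a depth scale for dropout in the mean-field correlation of two inputs, which does not bound a decoder that knows the weights. We know of no earlier bound on the depth of the shadow distribution that applies to all decoders.

Decay of information along a chain is classical (Evans and Schulman, 1999; Polyanskiy and Wu, 2016). Those arguments use overlap between the output laws of one step. A shadow layer with fixed weights has essentially no overlap. Instead we apply spherical hypercontractivity after a random rotation, an idea taken from Klartag and Regev (2011). We also use the ellipsoid covering method of Douady and Oesterlé (1980), determinant calculations for Gaussian products as in Newman (1986), and the sign symmetry of RELU Jacobians used by Hanin and Nica (2020).

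**Notation:** Logarithms are natural. We write $r$ for the RELU and $\odot$ for the entrywise product. The vector $z_A$ is $z$ with the coordinates outside $A$ set to zero. Put $\nu(v)=v/\|v\|$, $\nu(0)=e_1$, and $\mathrm{Li}_2(s)=\sum_{m\ge1}s^m/m^2$. The parameters $\rho\in(0,1)$, $a\in(0,1)$, $b\ge0$ are fixed, and $N\to\infty$. Constants may depend on fixed parameters but never on the widths. "With overwhelming probability" means with probability $1-\exp(-N^{\Omega(1)})$. Set
$$S=N^{1+2b},\qquad w=\sqrt{\log N},\qquad L=\frac{H(\rho)}{\rho},\qquad 
\kappa=\min_{0<\mu\le1}\frac1\mu\Big(L+\frac12\int_0^\mu \mathrm{Li}_2(s)\,ds\Big).$$
When $L\ge1/2$, in particular when $\rho\le1/2$, the minimum is at $\mu=1$ and $\kappa=L+\pi^2/12-1/2$.

## 2 Information loss in a single layer

Layer $j$ has $n_j$ nodes. The matrices $W_j\in\mathbb R^{n_j\times n_{j+1}}$ have i.i.d. $\mathcal N(0,1)$ entries, and the masks $\xi_j$ have i.i.d. Bernoulli$(\rho_j)$ entries. All are independent. The *sparsity* of layer $j$ is $k_j=\rho_jn_j$. From a unit vector $h^{(\ell)}$, generate
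$$h^{(j)}=\nu\big(r(W_jh^{(j+1)})\odot\xi_j\big),\qquad x=h^{(0)},\qquad y=x+g/\sqrt S,\tag{1}$$
with $g$ standard Gaussian. By homogeneity, $x$ is a sample of the shadow distribution scaled to unit length. When $k_0=N$, its nonzero entries are typically of order $N^{-1/2}$, so the relative noise is $N^{-b}$. The decoder sees $y$ and the weights, but not the masks.

In this section we assume
$$\rho_j=\rho,\qquad d_j:=\rho n_j/2\ge N^a/4\quad(j<\ell),\qquad d_0\le N,\qquad \ell=O(\log^2N).\tag{2}$$
Here $d_j$ is the expected number of active nodes in layer $j$.

**Theorem 2.1 (Informal version of Theorem 2.2).** *Suppose the observation carries $R$ nats about a layer with $d$ active nodes. Then it carries at most $R-\Omega(\min(R,d))$ nats about the layer above. If $R\gg d$, it carries at most $R-(1-o(1))Ld$ nats.*

### 2.1 Why dropout limits the depth

Without observation noise, dropout is harmless. Take two fixed nonparallel vectors, and suppose that the first activates at least two nodes in the next layer. Almost surely, no mask sends the second to the same output: different supports give different outputs, and on a common support the two Gaussian vectors are not parallel. Iterating, the vectors remain distinguishable until some layer has fewer than two active nodes.

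With noise, the following heuristic predicts the answer. A layer with $d$ active nodes can be located to accuracy about $\sqrt{d/S}$. It therefore holds about $dB$ nats, where $B=\frac12\log(S/d)$. Random weights cannot favor the signal over the dropout noise, so this budget must also hold all the masks above the layer. If widths shrink upwards by $e^{-\theta}$ per layer, those masks have entropy $Ld/\theta$.

There is a second cost. The layers below form a product of nearly square Gaussian matrices, which shrinks $d$-dimensional volume by $\exp(-\frac d{2\theta}\int_0^1\mathrm{Li}_2)$. For $\rho\le1/2$ the two costs sum to $\kappa d/\theta$, so we need $\theta\ge\kappa/B$. Integrating $1/\theta$ over $u=\log d$ gives
$$\ell^*=\frac1\kappa\int_{a\log N}^{\log N}\frac{\log S-u}{2}\,du=\frac{(1-a)(1-a+4b)}{4\kappa}\log^2N.\tag{3}$$
The proofs do not use this heuristic.

### 2.2 Formal proof of the single-layer loss

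Let $f_j(h)$ be the density of $y$ given $h^{(j)}=h$ and the weights. It is also a function of $(y,W_0,\dots,W_{j-1})$. Write $\mathbb M$ for integration over $y$ together with expectation over the weights, so that $\mathbb Mf_j(h)=1$. Norms $\|\cdot\|_p$ of functions are taken in $h$, under the uniform probability measure on the sphere.

We use a smoothed max-information. Put $\delta=\log^{-3}N$ and, for $j\ge1$,
$$R_j=\min\big\{R\ge0:\ \mathbb M\big\|(f_j-e^R\|f_j\|_1)_+\big\|_1\le j\delta\big\}.$$
Other reference densities can be used to bound $R_j$. If $Q\ge0$ does not depend on $h$ and $\mathbb MQ=1$, then
$$\mathbb M\big\|(f_j-e^{R+t}\|f_j\|_1)_+\big\|_1\le \mathbb M\big\|(f_j-e^RQ)_+\big\|_1+e^{-t},\tag{4}$$
because the region where $\|f_j\|_1<e^{-t}Q$ contributes at most $e^{-t}$.

**Theorem 2.2 (Single-layer loss).** *Assume (2) and fix $\varepsilon\in(0,1/2)$. There are $c,\gamma\in(0,1)$ such that, for $1\le j<\ell$,*
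$$R_{j+1}\le R_j-c\min(R_j,d_j)+O(\log\log N),\tag{5}$$
$$R_{j+1}\le R_j-\min\big(\gamma R_j,(1-\varepsilon)Ld_j\big)+O(\log\log N).\tag{6}$$

Consider one layer, with $n$ nodes and $d=\rho n/2$. For a unit vector $h$, put $z=Wh$ and let $A=\{i:z_i>0,\ \xi_i=1\}$ be the *active set*. The output is $\nu(z_A)$. Call a pair $(z,A)$ with $A\subseteq\{i:z_i>0\}$ *$\beta$-typical* if each of
$$\big|\#\{i:z_i>0\}-n/2\big|,\qquad \big||A|-d\big|,\qquad \big|\|z_A\|^2-d\big|,\qquad \#\{i:|z_i|\le\beta\}$$
is at most $\beta n$. Define $K\varphi(h)=\mathbb E_\xi\,\varphi(\nu(z_A))$, so that $f_{j+1}=Kf_j$. Define $K^\circ$ in the same way, with the indicator of typicality inserted.

Call a function of $(h,y,W_0,\dots,W_{j-1})$ *covariant* if it is unchanged by $(h,W_{j-1})\mapsto(Oh,W_{j-1}O^T)$ for orthogonal $O$. The function $f_j$ is covariant, and $K,K^\circ$ produce covariant functions at the next level. Let $\mathbb E'$ average over $W_j$ and over a uniform rotation of $W_{j-1}$ on the right. Then $\mathbb M\mathbb E'=\mathbb M$. For covariant $\varphi\ge0$, the rotation simply rotates the argument of $\varphi$. Hence it preserves all norms of $\varphi$, and
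$$\mathbb E'\|K\varphi\|_1=\|\varphi\|_1,\qquad \mathbb E'\|K^\circ\varphi\|_1=\Pr[\text{typical}]\,\|\varphi\|_1.\tag{7}$$
The key estimate is proved in Appendix A.

**Lemma 2.3.** *Given $\varepsilon$, there are constants $\beta,c,\gamma\in(0,1)$ with the following property for large $n$. If $\varphi\ge0$ is covariant, $\|\varphi\|_1\le p$, and $\|\varphi\|_2^2\le e^Rp^2$ with $R\ge0$, then*
$$\mathbb E'\|K\varphi\|_2^2\le p^2e^{R-c\min(R,d)},\qquad 
\mathbb E'\|K^\circ\varphi\|_2^2\le p^2e^R\big(e^{-\gamma R}+e^{-(1-\varepsilon)Ld}\big).$$

*Proof of Theorem 2.2.* Take $p=\|f_j\|_1$, $\varphi=\min(f_j,e^{R_j}p)$ and $\psi=K^\circ\varphi$. Then $\psi\le K\varphi\le f_{j+1}$. By (7) and Lemma A.1(i), $\mathbb M\|f_{j+1}-\psi\|_1\le j\delta+\delta/3$.

Either bound in Lemma 2.3 has the form $\mathbb E'\|\psi\|_2^2\le e^{R'}p^2$. Put $t=\log(3/\delta)$. Since $(\psi-s)_+\le\psi^2/s$ for $s>0$, we get
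$$\mathbb M\|(\psi-e^{R'+t}p)_+\|_1\le\delta/3 .$$
Now (4) with $Q=p$ gives $R_{j+1}\le R'+2t$. The two values of $R'$ give (5) and (6). ∎

## 3 Full multilayer model

Let $P_W(\cdot\mid h)$ be the law of $y$ in (1), given the weights and $h^{(\ell)}=h$. Fix $\varepsilon_0>0$.

**Theorem 3.1 (Irreversibility).** *Consider any architecture with $k_0=N$, with $k_j\ge N^a$ and $\rho_j\le\rho$ for all $j<\ell$, and with $\ell\ge(1+\varepsilon_0)\ell^*$. There is a law $Q_W$, depending only on the weights, such that*
$$\sup_{\|h\|=1}\ \mathbb E_W\,\mathrm{TV}\big(P_W(\cdot\mid h),Q_W\big)=O(1/\log N).$$

**Theorem 3.2 (A matching architecture).** *For large $N$ with $N/\rho$ an integer, there is an architecture with $k_0=N$, $\rho_j=\rho$, $k_j\ge N^a$, $n_\ell\ge N^a$ and $\ell\ge(1-\varepsilon_0)\ell^*$, together with a randomized decoder $\tilde h(y,W)$, with the following property. For each unit vector $h^{(\ell)}$, with probability $1-o(1)$ over the weights and all other randomness,*
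$$\|\tilde h-h^{(\ell)}\|^2\le N^{a-1-2b+o(1)}.$$

Theorem 3.1 places no upper bound on the hidden widths and does not require them to be monotone. It applies to every top-layer distribution that is independent of the weights, including the sparse ones of Arora, Liang and Ma. For example, no decoder identifies one of two equally likely labels with probability above $1/2+o(1)$. At $b=0$, the error in Theorem 3.2 is the ratio of top to bottom layer size, up to $N^{o(1)}$. This has the same form as their bound for a single layer.

The lower bound needs two more lemmas, both proved in Appendix B. The first limits the information that can pass through a set of narrow layers. Define
$$\Gamma(\lambda)=\int_0^1\big(\lambda+\tfrac12\log(1-s)\big)_+ds=\lambda-\tfrac12(1-e^{-2\lambda}),\qquad\lambda\ge0.$$
This function is convex, with $\Gamma(0)=0$ and $0\le\Gamma'\le1$.

**Lemma 3.3 (Capacity).** *Assume (2). Then $R_1=O(N\log N)$. Let $I\subseteq\{0,\dots,\ell-1\}$ have largest element $j$, and suppose $d_i\le D$ on $I$. Let $0\le\lambda_i=O(1)$ and $\Lambda=\sum_{i\in I}\lambda_i=O(\log N)$. Then*
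$$R_{j+1}\le\sum_{i\in I}d_i\Gamma(\lambda_i)+O(Dw)+Se^{-2\Lambda}N^{o(1)}.$$

**Lemma 3.4 (Final decay).** *Assume (2). If $R_j\le N^{a/2}$ and $\ell\ge j+C\log N$ for a large constant $C$, then the conclusion of Theorem 3.1 holds.*

*Proof of Theorem 3.1.* **Reduction to (2).** Each hidden vector is independent of the weights below it. By convexity of total variation, we may therefore take $\ell=\lceil(1+\varepsilon_0)\ell^*\rceil$.

Write each mask as a product of independent Bernoulli$(\rho)$ and Bernoulli$(\rho_j/\rho)$ masks. Condition on the second factors and delete the nodes they remove. With overwhelming probability the remaining net satisfies (2). Deleted input coordinates contain only noise, and the convention for $\nu(0)$ matters with negligible probability. So it suffices to treat (2) and average $Q_W$ over the conditioning.

**Most layers lose little.** Fix $\varepsilon$ small in terms of $\varepsilon_0$. Let $J\le\ell$ be maximal such that $R_1,\dots,R_J>N^{a/2}$. By (5), these numbers decrease. Call $i\in[1,J)$ *slow* if
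$$R_{i+1}\ge(1-\log^{-2/3}N)R_i.$$
Since $R_1=O(N\log N)$, only $O(\log^{5/3}N)$ indices are not slow. For slow $i$, first (5) and then (6) give
$$d_i=O(R_i\log^{-2/3}N),\qquad R_i\ge N^a,\qquad R_i-R_{i+1}\ge(1-2\varepsilon)Ld_i.\tag{8}$$

**A test function.** There is a bounded nonincreasing $\lambda\ge0$ on $[0,\infty)$, vanishing beyond a constant $T$, such that
$$\int_0^\infty e^t\,\Gamma(\lambda(t))\,dt\le(1-3\varepsilon)L,\qquad \int_0^\infty\lambda(t)\,dt\ge(1-5\varepsilon)\kappa.\tag{9}$$
To construct it, put $\phi(\mu)=\frac12\sum_{m\ge2}\frac{\mu^m}{m(m-1)}$. The function minimized in the definition of $\kappa$ equals $\frac12\mathrm{Li}_2(\mu)+(L-\phi(\mu))/\mu$, and its derivative is $(\phi(\mu)-L)/\mu^2$. So the minimizer has either $\phi(\mu)=L$, or $\mu=1$ and $\phi(1)=\frac12<L$. In both cases
$$\kappa=\tfrac12\mathrm{Li}_2(\mu)+L-\phi(\mu).$$
For the function $-\frac12\log(1-\mu e^{-t})$, the two integrals in (9) equal $\phi(\mu)$ and $\frac12\mathrm{Li}_2(\mu)$. Add a step of area $L-\phi(\mu)$ on a short interval $[0,t_0]$. The integrals become at most $e^{t_0}L$ and exactly $\kappa$. Multiplying the function by $1-4\varepsilon$ and truncating its height and support gives (9).

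**Counting slow layers.** For $u\in[a\log N-T,\log R_1]$, let $I(u)$ be the set of slow $i$ with $e^u\le R_{i+1}$ and $R_i\le e^{u+T}$. We claim that
$$\sum_{i\in I(u)}\lambda(\log R_i-u)<\frac{\log S-u}2+\varepsilon\log N.\tag{10}$$
The right side is positive. If (10) fails, choose $0\le\lambda_i\le\lambda(\log R_i-u)$ whose sum $\Lambda$ equals the right side. By (8), (9) and monotonicity,
$$\sum_{i\in I(u)}d_i\Gamma(\lambda_i)\le\frac1{(1-2\varepsilon)L}\int_{e^u}^\infty\Gamma\big(\lambda(\log R-u)\big)\,dR\le\frac{1-3\varepsilon}{1-2\varepsilon}\,e^u.$$
Apply Lemma 3.3 with $D=O(e^u\log^{-2/3}N)$. Its other two terms are $o(e^u)$. Thus $R_{j+1}<e^u$ for $j=\max I(u)$, contradicting the definition of $I(u)$.

Now integrate (10) over $u$. Each slow index contributes $\int_0^\infty\lambda-o(1)$ to the left side. By (3),
$$\big(J-o(\log^2N)\big)\big((1-5\varepsilon)\kappa-o(1)\big)\le\kappa\ell^*+(\varepsilon+o(1))\log^2N.$$
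For small $\varepsilon$ this gives $J\le(1+\varepsilon_0/2)\ell^*$. Hence $R_{J+1}\le N^{a/2}$ with $\Omega(\log^2N)$ layers remaining, and Lemma 3.4 applies. ∎

The construction stacks segments whose widths shrink at the rate predicted in Section 2.1. Each segment is decoded separately. To compose the decoders we use the following form of error.

Call $y$ an *$\eta$-copy* of a unit vector $x$, with failure probability $p$, if $y=x\cos\vartheta+u\sin\vartheta$ and the following holds given all the randomness that produced $x$. The angle $\vartheta\in[0,\pi]$ has a fixed law with $\Pr[\vartheta>\eta]\le p$, and $u$ is an independent uniform unit vector orthogonal to $x$.

**Lemma 3.5 (One segment).** *Fix $\varepsilon\in(0,1/4)$. Let $N^ae^{2w}\le n\le N/\rho$, and let $\eta=e^{-B}$ with $\varepsilon\log N\le B=O(\log N)$. Put $\theta=(1+4\varepsilon)\kappa/B$ and $m=\lfloor w/\theta\rfloor$. Consider the net with keep probability $\rho$ and widths*
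$$n_i=\lceil ne^{-\theta i}\rceil\quad(0\le i\le m),\qquad n_{m+1}=\lceil ne^{-w}/\log^4N\rceil .$$
*A decoder that uses only the weights of this net turns an $\eta$-copy of $h^{(0)}$ into an $\eta'$-copy of $h^{(m+1)}$, where*
$$\eta'=C\eta\sqrt{n_{m+1}\log N/n}.$$
*The failure probability increases by $O(1/N)$.*

The proof is in Appendix C.

*Proof of Theorem 3.2.* Take $\varepsilon$ small and $n_0=N/\rho$. If $b>0$, then $\nu(y)$ is an $O(N^{-b})$-copy of $x$.

If $b=0$, first add one layer of width $n_1=\lceil N^{1-3\varepsilon}\rceil$. With $h=h^{(1)}$ and $z=W_0h$, we have
$$W_0^Ty=\langle z,y\rangle h+\|y\|\,(I-hh^T)g',$$
where $g'$ is standard Gaussian and independent of $(z,y)$. With overwhelming probability, $\langle z,y\rangle=\Omega(\sqrt N)$, $\|y\|=O(1)$ and $\|g'\|=O(\sqrt{n_1})$. So $\nu(W_0^Ty)$ is an $O(\sqrt{n_1/N})$-copy of $h$.

In both cases we have an $\eta$-copy of a layer of width $n\ge N^{1-3\varepsilon}$, with $\eta^2=Cn/S\le N^{-2\varepsilon}$. Stack segments from Lemma 3.5 as long as the current width is at least $N^ae^{2w}$.

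Each segment lowers $\log n$ by $(1+o(1))w$, so there are $O(w)$ segments. Each decreases $\eta$ and multiplies $\eta^2/n$ by $O(\log N)$. Thus $\eta^2=N^{o(1)}n/S$ throughout, and a segment that starts at width $n$ has at least
$$\frac{w}{(1+4\varepsilon)\kappa}\Big(\frac{\log S-\log n}{2}-o(\log N)\Big)$$
layers. Comparing the resulting Riemann sum with (3) gives depth at least $(1-O(\varepsilon))\ell^*$. The last width lies in $[N^a/\rho,N^ae^{2w}]$, which gives the error bound. The total failure probability is $O(w/N)$. ∎

## 4 Conclusions

Under any inverse polynomial observation noise, the shadow distribution of a Gaussian net can retain its top layer for $\Theta(\log^2N)$ layers and no more. The leading constant is set by the entropy of the masks and the volume contraction of the weights.

Our decoder is exhaustive, so Theorem 3.2 establishes Property (b′) and not Property (b). We do not know whether a polynomial-time decoder can reach depth $\omega(\log N)$. Layers of sparsity $N^{o(1)}$ are also not covered.

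# Appendix

## A Complete proofs for one layer

Throughout this section $1/n\le\beta\le\beta_0$, for a sufficiently small constant $\beta_0$.

**Lemma A.1.**

*(i) The random pair $(z,A)$ is typical with probability at least $1-Ce^{-c\beta^2n}$.*

*(ii) Given $z$, each typical $A$ has probability $e^{-Ld\pm O(\beta n)}$. In particular there are at most $e^{Ld+O(\beta n)}$ of them.*

*(iii) If $(z,A)$ and $(z',A')$ are typical and $\sin\angle(z_A,z'_{A'})\le\beta^2$, then $|A\setminus A'|$ and $|A'\setminus A|$ are at most $2\beta n$. Given $A$, at most $e^{O(\sqrt\beta n)}$ sets $A'$ satisfy these two bounds.*

*Proof.* Part (i) follows from the Hoeffding and Bernstein inequalities, using $\Pr[|z_i|\le\beta]\le0.8\beta$.

For (ii), if $z$ has $p$ positive entries, the probability of $A$ is $\rho^{|A|}(1-\rho)^{p-|A|}$. Now use typicality and $nH(\rho)/2=Ld$.

For (iii), we have $\|z_{A\setminus A'}\|^2\le\beta^4\|z_A\|^2\le\beta^4n$. So at most $\beta^2n$ entries in $A\setminus A'$ exceed $\beta$, and at most $\beta n$ do not. The other difference is symmetric. The number of sets is at most $e^{H(4\beta)n}$. ∎

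*Proof of Lemma 2.3.* Expand the square using two independent masks with the same $z$. Let $s$ be the sine of the angle between their outputs. Put $Z=s^2(1-X^2)/4$, with an independent $X$ as in Lemma D.2. That lemma gives
$$\mathbb E'\|K\varphi\|_2^2\le p^2e^R\,\mathbb Ee^{-ZR},\qquad 
\mathbb E'\|K^\circ\varphi\|_2^2\le p^2e^R\,\mathbb E\big[e^{-ZR}\mathbf 1_{\text{both typical}}\big].$$
By Lemma A.1(ii) and (iii),
$$\Pr[\text{both typical},\ s\le\beta^2]\le e^{-Ld+O(\sqrt\beta n)}.$$
The density of $X$ is at most $\sqrt n(1-X^2)^{(n-4)/2}$, so $\Pr[1-X^2\le\beta]\le2\sqrt n\,\beta^{(n-4)/2}$. For a small constant $\beta$, these two probabilities sum to at most $e^{-(1-\varepsilon)Ld}$. This proves the bound for $K^\circ$, with $\gamma=\beta^5/4$.

Including atypical pairs, we have $\Pr[Z<\gamma]\le p_0:=e^{-c'd}$ for some $c'>0$. Put $c=\min(\gamma,c')/2$ and $t=e^{-c\min(R,d)}$. Then $2p_0\le t$ for large $n$, and so
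$$\mathbb Ee^{-ZR}\le t^2+p_0(1-t^2)\le t.\qquad∎$$

The construction needs a bound on how much one layer can shrink an angle, summed over all competing masks.

**Lemma A.2.** *Fix $\mu<1$, and let $\beta_0$ be small in terms of $\mu$. Let $h,h'$ be fixed unit vectors with $s=\sin\angle(h,h')>0$. Put $z=Wh$ and $z'=Wh'$, and let $A$ be the active set of $h$. Call $A'$ close if $(z,A)$ and $(z',A')$ are typical and $s':=\sin\angle(z_A,z'_{A'})\le\beta^2$. For every even $q$ with $0\le q\le\mu d$,*
$$\mathbb E\sum_{A'\text{ close}}(s/s')^q\le\exp\Big(\frac12\int_0^q\log\frac d{d-t}\,dt+O(\sqrt\beta n)\Big).$$
*If $\langle h,h'\rangle\le0$, a close set exists with probability at most $2^{-d}e^{O(\sqrt\beta n)}$.*

*Proof.* Condition on a typical $(z,A)$. Then $z'=\langle h,h'\rangle z+sg$ with $g$ standard Gaussian. Fix one of the $e^{O(\sqrt\beta n)}$ candidates $A'$ allowed by Lemma A.1(iii). The set $U=A\cap A'$ has size at least $d-3\beta n$, and
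$$s'\|z'_{A'}\|=\operatorname{dist}(z'_{A'},\mathbb Rz_A)\ge\operatorname{dist}(z'_U,\mathbb Rz_U)=s\operatorname{dist}(g_U,\mathbb Rz_U).$$
If $A'$ is close, it follows that $(s/s')^2\le(d+\beta n)/\chi^2_{|U|-1}$. The formula for negative chi-square moments bounds the contribution of $A'$ by
$$\prod_{t=1}^{q/2}\frac{d+\beta n}{d-4\beta n-2t}\le\exp\Big(\frac12\int_0^q\log\frac d{d-t}\,dt+O(\beta n)\Big).$$
For the last claim, closeness requires $z'_i>0$ for all $i\in U$. When $\langle h,h'\rangle\le0$, these conditionally independent events each have probability at most $1/2$. Sum over the candidates in both cases. ∎

## B Auxiliary lemmas for the lower bound

*Proof of Lemma 3.3.* We build a short list of candidates for $x$. The list depends on the weights and masks of layers $0,\dots,j$, but not on $h^{(j+1)}$.

**From a list to a bound.** Suppose the list has at most $e^F$ elements. Suppose also that, for each fixed $h^{(j+1)}$, it contains a point $u$ within $\zeta$ of $x$, except with probability $\delta/4$.

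Let $Q$ be the uniform mixture of the laws $\mathcal N(u,I/S)$ over the list, or any density if the list is empty. Under $\mathcal N(x,I/S)$, the likelihood ratio against $\mathcal N(u,I/S)$ has mean $e^{S\|x-u\|^2}$. By Markov's inequality, except with probability $\delta/2$, the density of $y$ given the masks is at most $Ne^{F+S\zeta^2}Q(y)$. Average over the masks, using convexity of the positive part, and apply (4). This gives
$$R_{j+1}\le F+S\zeta^2+O(\log N).\tag{11}$$
With overwhelming probability every mask $\xi_i$ has at most $3d_i$ nonzero entries. Otherwise we take the empty list. An $S^{-1/2}$-net of the unit ball supported on $\xi_0$ now gives $R_1=O(N\log N)$.

**Linearization.** Define the unnormalized layers and their Jacobians by
$$G_i(v)=d_i^{-1/2}\,r(W_iv)\odot\xi_i,\qquad J_i(u)=d_i^{-1/2}\operatorname{diag}(\xi_i\odot\mathbf 1_{W_iu>0})\,W_i .$$
For fixed nonzero $u,v$ and fixed $e$,
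$$\begin{gathered}\mathbb E\|G_i(v)-G_i(u)\|^2\le\|v-u\|^2,\qquad \mathbb E\|J_i(u)e\|^2=\|e\|^2,\\ \mathbb E\|G_i(v)-J_i(u)v\|^2\le\|v\|^2\angle(u,v)^3.\end{gathered}\tag{12}$$
The first two follow by pairing each row with its negative. In the third, only rows that separate $u$ from $v$ contribute, and the expectation equals $\frac4\pi\|v\|^2\int_0^{\angle(u,v)}\sin^2t\,dt$.

Put $v_{j+1}=h^{(j+1)}$ and $v_i=G_i(v_{i+1})$. By Lemma A.1(i) with $\beta=N^{-a/4}$, with overwhelming probability all $\|v_i\|$ lie in $[1/2,2]$. In that case $x=\nu(v_0)$.

**The lists.** Descend from $j_0=j$, and make a new cut whenever the $\lambda_i$ met strictly below the previous cut sum to at least $w$. This gives cuts $j_0>\dots>j_T$ in $I$, with $T=O(w)$. Block $t$ consists of the layers $j_t\le i<j_{t-1}$. Its total $\Lambda_t$ lies in $[w,2w]$, and $\sum_t\Lambda_t\ge\Lambda-2w$. Let $F_t$ be the sum of $d_i\Gamma(\lambda_i)$ over the elements of $I$ in the block. Put
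$$\zeta_0=e^{-10w},\qquad \zeta_t=2e^{-\Lambda_t}\zeta_{t-1}.$$

We construct lists $\mathcal L_t$, supported on $\xi_{j_t}$, that approximate $v_{j_t}$ within $\zeta_t$. Let $\mathcal L_0$ be a $\zeta_0$-net of the radius-2 ball supported on $\xi_j$. It has $e^{O(Dw)}$ points.

For each $u\in\mathcal L_{t-1}$, run $u$ through block $t$. Let $J$ be the product of the Jacobians along this trajectory, restricted to the at most $3D$ columns in the support of $\xi_{j_{t-1}}$. Discard $u$ unless
$$\det(I+e^{2\Lambda_t}J^TJ)\le e^{2F_t+6D}.\tag{13}$$
Otherwise cover the ellipsoid $\{Jv:\|v-u\|\le\zeta_{t-1}\}$ at radius $\zeta_t/2$, and put the centers in $\mathcal L_t$. By Lemma D.3, $|\mathcal L_t|\le e^{F_t+O(D)}|\mathcal L_{t-1}|$.

**The lists track the true vector.** Suppose $u\in\mathcal L_{t-1}$ is within $\zeta_{t-1}$ of $v_{j_{t-1}}$. We can choose $u$ using only layers above block $t$, so the block's weights and masks are independent of both vectors. Write $u_i$ for the trajectory of $u$ and $J_i=J_i(u_{i+1})$. With $e_i=v_i-J_iv_{i+1}$,
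$$v_{j_t}-Jv_{j_{t-1}}=\sum_{j_t\le i<j_{t-1}}J_{j_t}\cdots J_{i-1}e_i .$$
Apply Markov's inequality to (12) with the factor $P=\log^{10}N$. Successively, we obtain
$$\|v_i-u_i\|^2\le P\zeta_{t-1}^2,\qquad \|e_i\|^2=O(P^{5/2}\zeta_{t-1}^3),\qquad \|J_{j_t}\cdots J_{i-1}e_i\|^2=O(P^{7/2}\zeta_{t-1}^3).$$
The total failure probability over all blocks is $O(\ell/P)=o(\delta)$. Since $\zeta_{t-1}^{1/2}\le e^{-5w}$, the displayed sum has norm at most $e^{-2w}\zeta_{t-1}\le\zeta_t/2$. So $\mathcal L_t$ approximates $v_{j_t}$ within $\zeta_t$, provided $u$ satisfies (13).

To check (13), let $M_i\sim\mathrm{Bin}(n_i,\rho/2)$ be the number of nonzero rows of $J_i$. Changing the sign of a row does not change $J_i^TJ_i$. Hence, given $M_i$ and the layers above, $d_iJ_i^TJ_i$ is a standard Wishart matrix with $M_i$ degrees of freedom. For a matrix $Y$ with $q$ columns that is determined by the layers above,
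$$\mathbb E\big[\det(Y^TJ_i^TJ_iY)\mid M_i,Y\big]=\det(Y^TY)\prod_{p=0}^{q-1}\frac{(M_i-p)_+}{d_i}.$$
(If the trajectory has reached zero, the determinant vanishes and the upper bounds below still hold.)

The last product has mean at most 1, by the formula for binomial factorial moments. We use this for $i\notin I$. For $i\in I$, restrict to the overwhelmingly likely event $M_i\le d_i+d_i^{2/3}$. Comparison with the integral defining $\Gamma$ gives, for every $q$,
$$e^{2\lambda_iq}\prod_{p<q}\frac{(M_i-p)_+}{d_i}\le\exp\big(2d_i\Gamma(\lambda_i)+O(d_i^{2/3})\big).$$
Expand the determinant in (13) as a sum of at most $2^{3D}$ principal minors, and take expectations layer by layer. Its mean on the restricted event is at most $2^{3D}\exp(2F_t+O(\ell D^{2/3}))$. By Markov's inequality, (13) holds with overwhelming probability.

**Conclusion.** Run $\mathcal L_T$ down to layer 0 and normalize. By (12) and Markov's inequality, the resulting list approximates $x$ within $O(\sqrt P\,\zeta_T)=e^{-\Lambda}N^{o(1)}$, with total failure probability $o(\delta)$. Its logarithmic size is at most $\sum_{i\in I}d_i\Gamma(\lambda_i)+O(Dw)$. Now apply (11). ∎

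*Proof of Lemma 3.4.* Put $\varphi_j=\min(f_j,e^{R_j}\|f_j\|_1)$ and $\varphi_{i+1}=K\varphi_i$. Then $\varphi_i\le f_i$, and (7) gives $\mathbb M\|\varphi_i\|_1\in[1-\ell\delta,1]$. Define
$$V_i=2\log\frac{\|\varphi_i\|_2}{\|\varphi_i\|_1}\ge0,\qquad \Phi_i=\mathbb M\big[\|\varphi_i\|_1V_i\big].$$
Lemma 2.3 gives
$$\mathbb E'\|\varphi_{i+1}\|_2\le\|\varphi_i\|_2\,e^{-c\min(V_i,d_i)/2}.$$
In particular $\mathbb M\|\varphi_i\|_2\le e^{R_j/2}$ for all $i\ge j$.

The function $(s,t)\mapsto2s\log(t/s)$ is concave and homogeneous. So Jensen's inequality gives $\Phi_j\le R_j+1$ and, with (7),
$$\Phi_{i+1}\le\mathbb M\big[\|\varphi_i\|_1(V_i-c\min(V_i,d_i))\big]\le(1-c)\Phi_i+\mathbb M\big[\|\varphi_i\|_2V_ie^{-V_i/2}\mathbf 1_{V_i>d_i}\big].$$
The last term is at most $d_ie^{(R_j-d_i)/2}\le1/N$. After $C\log N$ steps, therefore, $\Phi_\ell=O(1/N)$.

The relative entropy of the density $\varphi_\ell/\|\varphi_\ell\|_1$ is at most $V_\ell$. Pinsker's inequality and Cauchy–Schwarz give
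$$\mathbb M\big\|f_\ell-\|f_\ell\|_1\big\|_1\le2\ell\delta+\sqrt{2\Phi_\ell}=O(1/\log N).$$
By covariance, $\mathbb M\big|f_\ell(h)-\|f_\ell\|_1\big|$ is the same for all $h$. Let $Q_W$ have density $\|f_\ell\|_1$. ∎

## C Multilayer recovery

*Proof of Lemma 3.5.* Put $\beta=N^{-\min(a/4,\varepsilon^2/2)}$. Then typicality holds with overwhelming probability at every layer, and $\beta^2\ge e^{-\varepsilon B}>3\eta$. Fix $\mu<1$ such that
$$L+\tfrac12\int_0^\mu\mathrm{Li}_2\le(1+\varepsilon)\mu\kappa.$$
Take an $(\eta^2/N^2)$-net of the unit sphere in $\mathbb R^{n_{m+1}}$, and rotate it uniformly at random. Its size is at most $e^F$ for an integer $F=\Theta(n_{m+1}\log N)$. We will use
$$m=O(\log^{3/2}N),\qquad F=O(d_m/\log^3N),\qquad \sum_{i\le m}\sqrt\beta\,n_i=o(F).\tag{14}$$

**The decoder.** A *path* consists of a net point $h'^{(m+1)}$ and sets $A'_m,\dots,A'_0$ such that all pairs $(z'_i,A'_i)$ are typical, where
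$$z'_i=W_ih'^{(i+1)},\qquad h'^{(i)}=\nu\big((z'_i)_{A'_i}\big).$$
Given the copy $y$, output the top of the path whose bottom $x'=h'^{(0)}$ is nearest to $y$. Break ties uniformly, and output a uniform unit vector if there is no path.

Rotating the true top vector, the rows of $W_m$ and the net together rotates the output. So the law of the error angle does not depend on the true top vector, and the direction of the error is uniform. It remains to bound the angle.

Fix the true top vector and the net. We may assume that the true pairs are all typical and that $\angle(y,x)\le\eta$. Run the net point nearest to the true top vector through the true masks. By Lemma A.1(i), (12) and Markov's inequality, with probability $1-O(1/N)$ this gives a path with bottom $x^\circ$ satisfying $\|x^\circ-x\|\le\eta^2/N$. Hence the bottom $\hat x$ of the winning path has
$$\Delta:=\|\hat x-x\|\le3\eta.$$
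For any path, let $s_i=\sin\angle(h^{(i)},h'^{(i)})$. Call the path *near* if $s_i\le\beta^2$ for all $i\le m$.

**Step 1: the winner is near.** Consider paths with $s_0\le3\eta$ for which $j\in[1,m]$ is the smallest index with $s_j>\beta^2$. By Lemma A.1(ii) and (14), the number of possible portions from the top down to layer $j$ is at most $\exp(Ld_j/\theta+O(d_j))$.

Let $q$ be the largest even integer at most $\mu d_j$. For each portion, apply Lemma A.2 successively to the independent layers $j-1,\dots,0$. The ratios $(s_{i+1}/s_i)^q$ multiply to $(s_j/s_0)^q$. The main terms in the exponents sum to
$$\sum_{i<j}\frac12\int_0^q\log\frac{d_i}{d_i-t}\,dt\le\frac{d_j}{2\theta}\int_0^\mu\mathrm{Li}_2(s)\,ds+O(d_j).$$
Here we used $\sum_{t\ge1}-\log(1-se^{-\theta t})\le\mathrm{Li}_2(s)/\theta$, and the $O(d_j)$ absorbs the rounding of the widths.

The paths under consideration have $s_j/s_0\ge\beta^2/(3\eta)$. By Markov's inequality, the probability that one exists is at most
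$$\Big(\frac{3\eta}{\beta^2}\Big)^q\exp\Big(\frac{(1+\varepsilon)\mu\kappa d_j}\theta+O(d_j)\Big)\le\exp\Big(-\mu d_jB\Big[1-\varepsilon-\frac{1+\varepsilon}{1+4\varepsilon}\Big]+O(d_j)\Big).$$
The bracket is positive and $B\to\infty$. A union bound over $j$ shows that the winner is near with overwhelming probability. By the last claim of Lemma A.2 and (14), with overwhelming probability every near path also has an acute angle at the top.

**Step 2: the noise averages out.** By Lemma A.1(iii) and (14), there are at most $e^{2F}$ near paths. Write $y=x\cos\vartheta+u\sin\vartheta$. Given these paths, $u$ is still uniform on the unit sphere of $x^\perp$. Spherical concentration and a union bound show that, with overwhelming probability, every near path satisfies
$$|\langle u,x'-x\rangle|\le C\sqrt{F/n}\,\|x'-x\|.$$
Since $\langle y,\hat x\rangle\ge\langle y,x^\circ\rangle$ and $\langle x,\hat x-x\rangle=-\Delta^2/2$, we get
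$$-\eta^2/N\le\langle y,\hat x-x\rangle\le-\Delta^2/4+C\eta\Delta\sqrt{F/n}.$$
Thus $\Delta=O(\eta\sqrt{F/n})$.

**Step 3: from the bottom to the top.** Apply Lemma A.2 to all $m+1$ layers with $q=2F$, and sum over the net. By (14),
$$\mathbb E\sum_{\text{near paths}}(s_{m+1}/s_0)^{2F}\le\exp\Big(F+\frac{4(m+1)F^2}{d_m}+o(F)\Big)\le e^{2F}.$$
Except with probability $e^{-F}$, every near path therefore has $s_{m+1}\le e^{3/2}s_0$. The winner has $s_0\le\Delta$ and an acute top angle. That angle is thus $O(\eta\sqrt{F/n})$, as required. ∎

## D Toolbox

For $\varphi\in L^2(S^{n-1})$, let $\varphi_m$ be its component in the spherical harmonics of degree $m$. We take $n\ge5$.

**Theorem D.1 (Beckner, 1992).** *If $1<p\le q<\infty$ and $0\le t\le\sqrt{(p-1)/(q-1)}$, then $\|\sum_mt^m\varphi_m\|_q\le\|\varphi\|_p$.*

**Lemma D.2.** *Let $v,v'$ be unit vectors with $s=\sin\angle(v,v')$, and let $O$ be a uniform orthogonal matrix. Let $X$ be one coordinate of a uniform point of $S^{n-2}$, and put $Z=s^2(1-X^2)/4$. Then for $\varphi\ge0$,*
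$$\mathbb E_O\,\varphi(Ov)\varphi(Ov')\le\mathbb E_X\,\|\varphi\|_1^{2Z}\|\varphi\|_2^{2-2Z}.$$

*Proof.* The Funk–Hecke formula and Laplace's integral representation (Atkinson and Han, 2012, Chapter 2) give
$$\mathbb E_O\,\varphi(Ov)\varphi(Ov')=\sum_m\|\varphi_m\|_2^2\ \mathbb E_X\big(\langle v,v'\rangle+\mathrm isX\big)^m.$$
Put $t=|\langle v,v'\rangle+\mathrm isX|$, so that $1-t^2=4Z$. Theorem D.1 and Hölder's inequality give
$$\sum_mt^m\|\varphi_m\|_2^2\le\|\varphi\|_{1+t}^2\le\|\varphi\|_1^{2\sigma}\|\varphi\|_2^{2-2\sigma},\qquad \sigma=\frac{1-t}{1+t}\ge Z.$$
Finally, use $\|\varphi\|_1\le\|\varphi\|_2$. ∎

**Lemma D.3.** *Let $J$ have $m$ columns. The image of the unit ball under $J$ can be covered by at most $3^m\det(I+J^TJ/\zeta^2)^{1/2}$ balls of radius $\zeta$ centered in that image.*

*Proof.* Rescale so that $\zeta=1$, and regard the image as an ellipsoid in $\mathbb R^m$ with semiaxes $\sigma_i\ge0$. Take a maximal 1-separated subset. The open balls of radius $1/2$ around its points are disjoint and lie in the ellipsoid with semiaxes $\sqrt{2\sigma_i^2+1/2}$. Comparing volumes bounds their number by $\prod_i\sqrt{8\sigma_i^2+2}\le3^m\prod_i\sqrt{1+\sigma_i^2}$. ∎
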